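# Sharp Thresholds for Calculating the Proximal Point from Partly Wrong Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the calculation in $\mathbb R^d$ of the proximal point
$$x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x))$$
when, for every $n$, up to $\alpha n$ of the first $n$ subgradients received are replaced by arbitrary vectors. Consider deterministic algorithms, Lipschitz convex $f$, the Euclidean kernel, and correct answers given by a fixed selection of $\partial f$. The number of oracle calls needed for a small precision $\eta$ is of order $\log(1/\eta)$ if $\alpha<1/(d+1)$. It lies between two positive powers of $1/\eta$ if $1/(d+1)\le\alpha<1/2$, and it is infinite if $\alpha\ge1/2$. If instead at most $k$ answers are wrong in total and $\eta<1/(2d)$, the number of calls is asymptotic to $(d+2)k$ as $k\to\infty$. The upper bounds extend to strongly convex kernels and to non-Lipschitz functions whose domain is known and has nonempty interior.

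**Keywords:** convex optimization, proximal point, inexact subgradients, search with lies, oracle complexity

## 1. Introduction

Bruck [5] calculated resolvents of monotone operators by an explicit iteration with error $O(n^{-1/2})$. Kabbadj [8] adapted this iteration to the problem
$$(Q):\quad\text{find }x^*\text{ such that }\nabla h(x)\in\nabla h(x^*)+\lambda\partial f(x^*).$$
The algorithms of [8] use steps $\rho_n$ and vectors $v_n\in\partial_{\varepsilon_n}f(x_n)$. They require little of the domain of $f$, but impose two conditions on the oracle:

$O_1$: the sequence $\{v_n\}$ is bounded.

$O_2$: $\sum\rho_n\varepsilon_n<+\infty$.

With $\rho_n=1/n$, condition $O_2$ allows large errors only on a set of density zero. For persistent errors, the usual estimates give convergence to a neighborhood of the solution [11]. Cutting-plane ideas have been made robust to corruption in [9, 13]. In particular, for Lipschitz functions on a bounded set, [13] bounds the cumulative suboptimality by $O(\sum_{i\le n}\varepsilon_i+d\log n)$. This bound does not give convergence when a positive fraction of the errors is large.

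Here we determine which fractions of arbitrary errors permit convergence, and which permit linear convergence. For $d=1$ the question belongs to the theory of search with lies. There, logarithmic search is possible if every prefix contains a fraction at most $\alpha<1/2$ of lies [1, 3, 15], and the threshold is $1/3$ if only the total is bounded [2, 15]. We show that a new, polynomial regime appears as soon as $d\ge2$.

Our standing assumptions are:

(i) $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Its domain $C$ and a closed ball $B(a,\rho)\subset\operatorname{int}C$ are known.

(ii) $h$ is known, differentiable and strongly convex on an open convex set containing $C$ and $x$. Multiplying $h$ and $\lambda>0$ by the same constant, we take the modulus to be $1$.

(iii) $(Q)$ has a solution $x^*$.

An algorithm calls an oracle at points $y\in\operatorname{int}C$ and receives vectors $v$. An answer is *correct* if $v=g(y)$, where $g$ is a fixed unknown selection of $\partial f$, and *wrong* otherwise. For $\alpha\in[0,1]$ and an integer $k\ge0$, both known, we replace $O_1$ and $O_2$ by:

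$E(\alpha,k)$: for every $n$, at most $\alpha n+k$ of the first $n$ answers are wrong.

We write $E_\varepsilon(\alpha,k)$ for the weaker hypothesis in which every element of the $\varepsilon$-subdifferential $\partial_\varepsilon f(y)$ counts as correct.

The *model problem* is the case where $h=\frac12\|\cdot\|^2$, $\lambda=1$, $x=0$, and $f$ is $1$-Lipschitz on $\mathbb R^d$. Let $N(\alpha,k,\eta)$ be the least number of calls with which a deterministic algorithm returns a point within $\eta$ of $x^*$, for every model problem and all answers satisfying $E(\alpha,k)$.

**Theorem 1.1.** *Fix $d\ge1$ and $\alpha$.*

*(a) If $\alpha<\frac1{d+1}$, then $N(\alpha,0,\eta)$ is of order $\log(1/\eta)$ as $\eta\to0$.*

*(b) If $\frac1{d+1}\le\alpha<\frac12$, there is $c>0$ such that, for all small $\eta$,*
$$\eta^{-c}\le N(\alpha,0,\eta)\le\eta^{-13\alpha d}.$$
*If moreover $\alpha\ge\frac8{d+1}$, one can take $c=\dfrac{\alpha d}{47\log(36/\alpha)}$.*

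*(c) If $\alpha\ge\frac12$, then $N(\alpha,0,\eta)=+\infty$ for $\eta<\frac12$.*

*(d) If $0<\eta<\frac1{2d}$, then $N(0,k,\eta)/k\to d+2$ as $k\to\infty$.*

We use the following notation. Balls are closed, $\log$ is the natural logarithm, and

$$F(y):=\lambda f(y)+h(y)-\langle\nabla h(x),y\rangle,\qquad F^*:=F(x^*).$$

To an answer $v$ at $y$ we associate $u:=\lambda v+\nabla h(y)-\nabla h(x)$. By (ii) and (iii),
$$F(y)\ge F^*+\tfrac12\|y-x^*\|^2,\qquad y\in C.\tag{1}$$
Since $F$ is continuous on $\operatorname{int}C$, there is $R>0$ such that
$$F\le F^*+R^2/2\quad\text{on }B(a,\rho).\tag{2}$$
Then (1) gives $\|x^*-a\|+\rho\le R$. We put $K:=\operatorname{int}C\cap B(a,R)$. In the model problem one can take $a=0$, $\rho=1$, $R=2$. The algorithms receive $R$ as an input; Propositions 2.4 and 3.2 dispense with it.

## 2. Study of a logarithmic algorithm

A call very close to a point gives no usable evidence against that point. We therefore put multiplicative weights [10] on sets of well separated points, which prevents the weight from concentrating at one place.

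Let $0<\eta\le R$, and let $m\ge d+2$ and $M\ge3$ be integers. Put
$$\tau=\frac{\eta^2}{100R^2},\quad\sigma=\tau\rho,\quad r=\frac{\sigma}{17M},\quad\delta=\frac{r^2}{16},\quad\Lambda=\log\frac{2R^2}{\rho\eta}.$$
A set is *$t$-separated* if its points are more than $t$ apart. Let $Z$ be a maximal $(2\delta\rho/R^2)$-separated subset of $K$. Comparing volumes gives, with an absolute constant $c_0$,
$$\log|Z|\le d\log\Big(1+\frac{R^3}{\delta\rho}\Big)\le c_0\,d(\Lambda+\log M).\tag{3}$$
Let $\mathcal T$ be the family of $(\sigma/2)$-separated subsets of $Z$ with $m$ elements. Each $z\in Z$ carries a counter $\ell(z)$, and $\ell(T):=\sum_{z\in T}\ell(z)$. In both algorithms, $n$ is the number of calls made so far.

---
**Algorithm $B_1(h)$**

1. Input: $\alpha,k,\eta,R,m,M$. Set all counters to $0$.
2. While $A:=\{z\in Z:\ell(z)\le\alpha n+k\}$ contains a $\sigma$-separated set of $m$ points:
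   - put $w(T)=e^{-\ell(T)/(mM)}$ for $T\in\mathcal T$, and $\pi(z)=\sum_{T\ni z}w(T)\big/\sum_Tw(T)$;
   - call the oracle at a point $y$ given by Lemma 2.2;
   - add $1$ to $\ell(z)$ for every $z$ with $\langle u,z-y\rangle\ge0$ and $\|z-y\|>r$.
3. While $A\neq\emptyset$: pick $z\in A$ with least $\ell(z)$, create the candidate $(1-\tau)z+\tau a$ with counter $\ell(z)$, and remove $B(z,\sigma)$ from $A$.
4. While two candidates are more than $\eta/2$ apart, hold a duel between them:
   - call the oracle repeatedly at their midpoint $y$;
   - after each call, choose one of the two, $p$, with $\langle u,p-y\rangle\ge0$, and add $1$ to its counter;
   - when that counter exceeds $\alpha n+k$, delete $p$ and end the duel.
5. Return any remaining candidate.
---

In step 2, the measure $\pi$ has mass $m$. A ball of radius $\sigma/4$ contains at most one point of each $T\in\mathcal T$, so it has mass at most $1$. Lemma 2.2 therefore ensures that $y$ exists. All calls are made in the convex set $K$.

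**Lemma 2.1.** *(i) For $0<\theta\le1$, the ball $B_\theta:=(1-\theta)x^*+\theta B(a,\rho)$ lies in $K$, and $F\le F^*+\theta R^2/2$ on it.*

*(ii) If $v\in\partial_\varepsilon f(y)$, $F(z)\le F^*+\Delta$ and $\langle u,z-y\rangle\ge0$, then*
$$F(y)\le F^*+\Delta+\lambda\varepsilon,\qquad\|y-z\|^2\le8(\Delta+\lambda\varepsilon).$$

*Proof.* Part (i) follows from convexity and (2). For (ii), we have $F(z)\ge F(y)+\langle u,z-y\rangle-\lambda\varepsilon$, which gives the first inequality. By (1), both $y$ and $z$ are within $\sqrt{2(\Delta+\lambda\varepsilon)}$ of $x^*$. $\square$

We recall the centerpoint theorem [14]: for a finitely supported measure of mass $\mu>0$ on $\mathbb R^d$, there is a point such that every closed half-space containing it has mass at least $\mu/(d+1)$.

**Lemma 2.2.** *Let $\pi$ be a measure of mass $m$ on $Z$ for which every ball of radius $\sigma/4$ has mass at most $1$. Put $\chi=\frac{m-1}{d+1}$. There is $y\in\operatorname{conv}Z$ such that every closed half-space $H$ containing $y$ satisfies*
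$$\pi(H\setminus B(y,r))\ge\chi-1/M.$$

*Proof.* Let $D$ be the set of points $y$ such that every closed half-space containing $y$ has mass at least $\chi$. It is contained in $\operatorname{conv}Z$. It is convex, because a half-space that meets a segment contains one of its ends.

Let $z$ be a centerpoint of $\pi$. Let $z'$ be a centerpoint of the restriction of $\pi$ to the complement of $B(z,\sigma/4)$. This restriction has mass at least $m-1$, so $z,z'\in D$.

If $\|z'-z\|\le\sigma/8$, then $B(z',r)\subset B(z,\sigma/4)$, and $y=z'$ is suitable.

Otherwise, take the points of $[z,z']\subset D$ at distances $i\sigma/(8M)$ from $z$, for $1\le i\le M$. The balls of radius $r$ around them are disjoint and lie in $B(z,\sigma/4)$. One of them has mass at most $1/M$, and we take its center. $\square$

**Theorem 2.3.** *Suppose that (2) and $E_\varepsilon(\alpha,k)$ hold, with $\lambda\varepsilon\le\delta$. In each of the following cases, $B_1(h)$ returns a point within $\eta$ of $x^*$.*

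*i. Let $\gamma:=1-\alpha(d+1)>0$, $M=\lceil6/\gamma\rceil$ and $m=\max\{d+2,M\}$. The number of calls is at most $c(\gamma)(dk+d^3\Lambda)$, where $c(\gamma)$ depends only on $\gamma$.*

*ii. Let $\alpha=0$, $m=d+2$ and $M\ge3$. The number of calls is at most*
$$\frac M{M-2}\Big((d+2)(k+1)+(d+2)^2M\log|Z|\Big).$$

*Proof.* **Precision.** Take $\theta=2\delta/R^2$. By maximality, $Z$ contains a point $z^*\in B_\theta$, and $F(z^*)\le F^*+\delta$. By Lemma 2.1, a correct answer with $\langle u,z^*-y\rangle\ge0$ satisfies $\|y-z^*\|^2\le16\delta=r^2$. Thus only wrong answers increase $\ell(z^*)$, and $z^*\in A$ at the end of step 2.

Let $z$ be the point whose ball removes $z^*$ in step 3. Then $\ell(z)\le\ell(z^*)$ and $\|z-z^*\|\le\tau\rho$. The corresponding candidate is
$$p^*=(1-\tau)z^*+\tau\Big(a+\frac{1-\tau}{\tau}(z-z^*)\Big).$$
The point in parentheses belongs to $B(a,\rho)$. Hence $F(p^*)\le F^*+\delta+\eta^2/200$, and (1) gives $\|p^*-x^*\|\le\eta/8$.

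If a correct answer increased the counter of $p^*$ in a duel, Lemma 2.1 would give
$$\|y-p^*\|^2\le r^2+\eta^2/25<\eta^2/16.$$
This is impossible, since the two candidates are more than $\eta/2$ apart. So the counter of $p^*$ never exceeds the number of wrong answers, and $p^*$ is never deleted. The output is within $\eta/2$ of $p^*$.

**Growth of the counters.** Consider a call in step 2, and let $j(T)\in[0,m]$ be the increase of $\ell(T)$. By Lemma 2.2 and $\chi\ge1$, the $w$-weighted mean of $j(T)$ is at least $(1-1/M)\chi$. The inequality $e^{-t}\le1-t+t^2$ for $t\ge0$ gives
$$e^{-j(T)/(mM)}\le1-\Big(1-\frac1M\Big)\frac{j(T)}{mM}.$$
The total weight is therefore multiplied by at most $\exp\big(-(1-2/M)\chi/(mM)\big)$. Initially it is at most $|Z|^m$. After $n$ calls in step 2,
$$\ell(T)\ge(1-2/M)\chi n-m^2M\log|Z|\qquad\text{for all }T\in\mathcal T.\tag{4}$$

On the other hand, if step 2 makes an $n$-th call, its loop condition provides a $\sigma$-separated set $T^0$ of $m$ points such that, after this call,
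$$\ell(z)\le\alpha n+k+1\qquad\text{for all }z\in T^0.\tag{5}$$
Let $n_1$ be the number of calls in step 2. The points picked in step 3 are $\sigma$-separated, so there are at most $m-1$ of them.

**Case i.** We have $(1-2/M)\chi/m\ge(1-\gamma/2)/(d+1)$. Applying (4) to $T^0$ and using (5),
$$n_1\le\frac{2(d+1)}\gamma\big(k+1+mM\log|Z|\big).$$
If a duel starts after call $n$ and reaches call $n'$, its two counters give $n'-1-n\le2(\alpha n'+k)$. Thus $n'\le(n+2k+1)/(1-2\alpha)$. There are fewer than $m$ duels, so the total number of calls is at most
$$(1-2\alpha)^{-m}\big(n_1+m(2k+1)\big).$$
The weighted arithmetic-geometric mean inequality gives $1-2\alpha\ge\gamma^{2/(d+1)}$, so $(1-2\alpha)^{-m}\le\gamma^{-M}$. We conclude with (3).

**Case ii.** Now $\chi=1$, and (4) and (5) show that $n_1$ is finite. Let $z_1,\dots,z_j$ be the points picked in step 3. Each call in step 4 increases a counter, and no counter passes $k+1$. The number $n_2$ of these calls therefore satisfies
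$$n_2\le\sum_{i=1}^j\big(k+1-\ell(z_i)\big).\tag{6}$$
If $n_1=0$, this suffices. Otherwise take $T^0$ as in (5), with $n=n_1$. Each $z_i$ is within $\sigma/2$ of at most one point of $T^0$. We can thus complete $\{z_1,\dots,z_j\}$ to a member of $\mathcal T$ with $m-j$ points of $T^0$. By (4),
$$(1-2/M)n_1\le\sum_{i=1}^j\ell(z_i)+(m-j)(k+1)+m^2M\log|Z|.$$
Adding (6) gives $(1-2/M)(n_1+n_2)\le m(k+1)+m^2M\log|Z|$. $\square$

Restarting gives a convergence result that requires neither $O_1$, nor $O_2$, nor a closed domain.

**Proposition 2.4.** *Let $\alpha<1/(d+1)$ and $\zeta\in(0,1)$ be given. There is an algorithm, not using $R$, whose estimate $x_n$ after $n$ calls converges R-linearly to $x^*$ whenever the set of $n$ with $v_n\notin\partial_{\zeta^n}f(y_n)$ has upper density less than $\alpha$. Here $v_n$ is the $n$-th answer and $y_n$ the point called.*

*Proof.* After $t$ calls, start $B_1(h)$ as in case i, with $k=t$ and $R=1/\eta=\zeta^{-t/9}$. For large $t$, its bound on the number of calls is at most $(b-1)t$, where the integer $b\ge2$ is independent of $t$. Interrupt or pad the run so that it ends at time $bt$, and restart. Let $x_n$ be the latest output, or $a$ if there is none.

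For large $t$, (2) holds. Also $\lambda\zeta^t\le\delta$, since $\delta$ is a constant multiple of $\zeta^{8t/9}$. The density assumption gives $E_{\zeta^t}(\alpha,t)$ for the run. Hence, for $bt\le n<b^2t$,
$$\|x_n-x^*\|\le\zeta^{t/9}\le\zeta^{n/(9b^2)}.\qquad\square$$

## 3. Study of a polynomial algorithm

In this section $\alpha<1/2$. We combine the center-of-gravity method (see [12]) with repeated questions, as in [1, 3], and with the cancellation rule of [4].

A *vote* at $y$ starts with an empty pile and calls the oracle repeatedly at $y$. An answer is added to the pile if the pile is empty or consists of copies of it. Otherwise the answer and one element of the pile are discarded as a pair. Let $i$ be the height of the pile, and $j$ the number of pairs discarded since the start of the whole algorithm. As soon as $i+j>\alpha n+k$, the vote returns the vector in the pile.

---
**Algorithm $B_2(h)$**

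1. Input: $\alpha,k,\eta,R$. Put $K_0=K$ and $J=\lfloor2.2\,d\log(64R^3/(\rho\eta^2))\rfloor+1$.
2. For $t=1,\dots,J$:
   - obtain $u$ by a vote at the center of gravity $y_t$ of $K_{t-1}$, and return $y_t$ if $u=0$;
   - put $K_t=\{z\in K_{t-1}:\langle u,z-y_t\rangle<0\}$.
3. Take $y_1,\dots,y_J$ as candidates. While two are more than $\eta/2$ apart, vote at their midpoint $y$ and delete one of the two, $p$, with $\langle u,p-y\rangle\ge0$.
4. Return any remaining candidate.
---

**Theorem 3.1.** *Suppose that $\alpha<1/2$, $0<\eta\le R$, and that (2) and $E(\alpha,k)$ hold. Then $B_2(h)$ returns a point within $\eta$ of $x^*$ after at most*
$$\frac{(2J+2)(k+1)}{1-2\alpha}\,(1-\alpha)^{-2J}$$
*calls.*

*Proof.* Every discarded pair contains a wrong answer, so $j\le\alpha n+k$. When $i+j>\alpha n+k$, the pile is therefore nonempty and its vector is correct.

Let $G$ be the sum of the final heights of the earlier piles, so that $n=2j+i+G$. Until the current vote ends,
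$$(1-2\alpha)j+(1-\alpha)i\le\alpha G+k.$$
Hence the vote does end, and the new value of $G$ is at most $(G+k+1)/(1-\alpha)$. There are at most $2J$ votes, so finally $G\le2J(k+1)(1-\alpha)^{-2J}$. The bound on the calls follows from $n=2j+G\le2\alpha n+2k+G$.

If $u=0$ in step 2, then $y_t=x^*$. Otherwise we use Grünbaum's theorem [7]: a hyperplane through the center of gravity of a convex body leaves at most a fraction $1-1/e$ of its volume on each side. Take $\theta=\eta^2/(64R^2)$. Since $1-1/e<e^{-1/2.2}$, the choice of $J$ gives $\operatorname{vol}K_J<\operatorname{vol}B_\theta$.

Some step $t$ thus removes a point of $B_\theta$. By Lemma 2.1, $F(y_t)\le F^*+\eta^2/128$, so $\|y_t-x^*\|\le\eta/8$. By the same lemma, deleting $y_t$ in step 3 would require $\|y-y_t\|\le\eta/4$, which is excluded. The output is within $\eta/2$ of $y_t$. $\square$

**Proposition 3.2.** *Let $\alpha<1/2$ be given. There are $c>0$ and an algorithm, not using $R$, such that $\|x_n-x^*\|=O(n^{-c})$ whenever the wrong answers have upper density less than $\alpha$.*

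*Proof.* Restart as in Proposition 2.4, using $B_2(h)$ with $k=R=1/\eta=t$. For large $t$, the hypotheses of Theorem 3.1 hold and the run ends by time $t^b$, for a fixed integer $b\ge2$. For $t^b\le n<t^{b^2}$, the error is at most $1/t\le n^{-1/b^2}$. $\square$

**Remark 3.3.** Randomization removes the need for a fixed selection. Draw $y_t$ uniformly from a ball around the center of gravity, small enough that every cut through $y_t$ leaves at most a fraction $e^{-1/2.2}$ of the volume. Almost surely, $f$ is differentiable at all the $y_t$ and at their midpoints. Theorem 3.1 then holds with probability one when every exact subgradient counts as correct.

## 4. Study of the lower bounds

This section concerns deterministic algorithms for the model problem. We use nested functions in the manner of [12]. The proximal point encodes a sequence of digits, and each answer of the oracle excludes at most one value of one digit.

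Let $1\le q\le d$, $m=q+1$ and $s=\lfloor d/q\rfloor$. Choose $s$ disjoint blocks of $q$ coordinates, and write $y^b\in\mathbb R^q$ for the $b$-th block of $y$. Let $\xi_1,\dots,\xi_m$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^q$. Then
$$\sum_i\xi_i=0,\qquad\langle\xi_i,\xi_j\rangle=-\frac1q\quad(i\ne j),\qquad\max_i\langle\xi_i,w\rangle\ge\frac{\|w\|}q.\tag{7}$$
Put
$$\kappa=\frac1{20q^2},\qquad r_l=\frac{\kappa^l}{2s},\qquad\beta_l=6qs\sum_{j\ge l}r_j^2\le7qs\,r_l^2.$$

Let $\omega=(\omega_{l,b})$ be a family of *digits* in $\{1,\dots,m\}$, indexed by levels $l\ge1$ and blocks $b$. Define $c_1=0$ and $c_{l+1}^b=c_l^b+r_l\xi_{\omega_{l,b}}$, the unused coordinates being zero. Let $c_\omega=\lim c_l$. The *pieces* are
$$\varphi_{l,b,i}(y)=\tfrac12\|y-c_l\|^2+\beta_l+s\,r_{l-1}\Big(\langle\xi_i,y^b-c_l^b\rangle-2r_l\mathbf 1_{\{i=\omega_{l,b}\}}\Big),$$
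and we set
$$f_\omega=\sup_{l,b,i}\varphi_{l,b,i}-\tfrac12\|\cdot\|^2.$$
The selection is $g_\omega(y)=\nabla\varphi_{l,b,i}(y)-y$, for the lexicographically first index attaining the supremum. If there is none, we take any subgradient.

**Lemma 4.1.** *The function $f_\omega$ is convex and $1$-Lipschitz, and its proximal point is $c_\omega$. If $\omega$ and $\omega'$ differ at some level at most $l$, then $\|c_\omega-c_{\omega'}\|>r_l$.*

*Proof.* In each block,
$$c_\omega^b-c_l^b=r_l\xi_{\omega_{l,b}}+e,\qquad\|e\|\le\frac{r_l}{19q^2}.\tag{8}$$
By (7) and $r_{l-1}=20q^2r_l$, every piece satisfies
$$\varphi_{l,b,i}(c_\omega)\le s\,r_l^2\Big(\tfrac12\big(\tfrac{20}{19}\big)^2+7q-20q+\tfrac{20}{19}\Big)<0.$$
As $l\to\infty$, the pieces tend to $\frac12\|y-c_\omega\|^2$. Their supremum is thus zero at $c_\omega$ and positive elsewhere.

The function $f_\omega$ is a supremum of affine functions and is finite at $c_\omega$. Their slopes have norm at most $\|c_l\|+s\,r_{l-1}\le\frac{20}{19}\sqrt s\,r_1+\frac12\le1$.

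Finally, apply (8) at the first level $l'$ where $\omega$ and $\omega'$ differ. The distance is at least $(\sqrt2-\frac2{19})r_{l'}>r_l$. $\square$

Suppose that some digits are *closed*, meaning that their values have been fixed, while the others are *open*. Let $l$ be the lowest level with an open digit. The *standard answer* at $y$ is defined as follows. Take the pieces of levels at most $l$, omitting the indicator term wherever the digit is open. These functions depend only on closed digits. Choose the first one, of index $(l',b,i)$, that is maximal at $y$, and return its gradient minus $y$. If the digit $(l',b)$ is open, we say that the answer *denies* the value $i$ of this digit.

**Lemma 4.2.** *The standard answer equals $g_\omega(y)$ for every $\omega$ that agrees with the closed digits and does not take the denied value.*

*Proof.* Restoring the indicator terms lowers some pieces but leaves the chosen one unchanged. It remains to show that no piece of level greater than $l$ exceeds it at $y$.

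Put $t_j=\max_b\|y^b-c_j^b\|$ and $Q_j=\frac12\|y-c_j\|^2+\beta_j$, and let
$$U_j=Q_j+s\,r_{j-1}t_j,\qquad V_j=Q_j+s\,r_{j-1}\max\{0,\ t_j/q-2r_j\}.$$
All pieces of level $j$ are at most $U_j$ at $y$, and $V_j\le U_j$. Since $t_{j+1}\le t_j+r_j$,
$$U_{j+1}-Q_j\le s\,r_jt_j+\tfrac12s\,r_j^2-6qs\,r_j^2+s\,r_j(t_j+r_j)\le2qs\,r_j\,(t_j/q-2r_j).$$
As $2qr_j\le r_{j-1}$, this gives $U_{j+1}\le V_j$. All pieces of level greater than $l$ are therefore at most $V_l$.

Now apply (7) to an open block of level $l$, and to a block attaining $t_l$. These two choices show that the chosen piece is at least $V_l$. $\square$

**Theorem 4.3.** *Let $\alpha=1/(d+1)$, $\nu=2\log(20d^2)/\log(1+1/d)$ and $c=\frac14(20d^2)^{-4}$.*

*i. Every algorithm making $n\ge1$ calls has error at least $c\,n^{-\nu}$ on some model problem, with answers satisfying $E(\alpha,0)$.*

*ii. For every algorithm producing an infinite sequence of estimates $x_n$, there are a single model problem and answers satisfying $E(\alpha,0)$ such that $\|x_n-x^*\|\ge c\,n^{-\nu}$ infinitely often.*

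*Proof.* Take $q=d$, so that $s=1$ and $\alpha=1/m$. We give standard answers and proceed in rounds. During round $j$, exactly the digits of levels $1,\dots,2j-2$ are closed.

After $n$ calls, the *credit* of a value $i$ of digit $2j-1$ is $n/m$ minus the number of answers so far that have denied either this value or the value of a digit now closed. By Lemma 4.2, a value whose credit has stayed nonnegative is compatible with $E(\alpha,0)$.

At the start of a round, all $m$ credits have a common value $\Gamma\ge0$. Each call adds $1/m$ to every credit and subtracts $1$ from at most one. Hence their sum never decreases.

The round ends when a credit first becomes negative. Another credit then exceeds $m\Gamma/d$, and we close digit $2j-1$ with the corresponding value. No value of digit $2j$ has been denied. We close it so that the current estimate is more than $r_{2j}/2$ from $c_\omega$ for every completion $\omega$. Lemma 4.1 makes this possible.

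Credits are multiples of $1/m$. After round $j$, the common credit is thus at least $(1+1/d)^{j-1}/m$. It is also at most $n/m$. So round $j$ cannot end before call $(1+1/d)^{j-1}$.

At any time $n\ge1$ in round $j$ we therefore have $n\ge(1+1/d)^{j-2}$, and
$$r_{2j}/2=\kappa^{2j}/4\ge c\,n^{-\nu}.\tag{9}$$
If the algorithm stops while round $j$ is unfinished, all values of digit $2j-1$ remain possible. Lemma 4.1 and (9) prove i.

If infinitely many rounds end, the closed digits define $\omega$, and (9) proves ii. If some round never ends, the entire sequence of answers is compatible with two different proximal points. The estimates fail to converge to one of them, which again proves ii. $\square$

To obtain an exponent proportional to $d$, we use many blocks simultaneously. The rule for closing digits is the density-restoring device of [6]. Exponential lower bounds under linearly bounded lies were obtained earlier for finding a maximum [3].

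**Theorem 4.4.** *Let $\alpha\ge8/(d+1)$ and $q=\lceil8/\alpha\rceil-1$. If $L\ge1$ is an integer and $\eta\le r_L/2$, then $N(\alpha,0,\eta)\ge2^{sL}$.*

*Proof.* Fix the digits of levels greater than $L$, and consider the other $I=sL$ digits. We maintain a nonempty set $\Omega\subset\{1,\dots,m\}^I$ whose elements agree with the $j$ closed digits among these. Put
$$\Delta=\log_2\big(m^{I-j}/|\Omega|\big)\ge0.$$
Initially $\Omega$ is the whole set and $j=\Delta=0$. For $i=1,\dots,I$, phase $i$ consists of the calls $2^{i-1},\dots,2^i-1$ and has three steps.

1. While some open digit takes one value on more than a fraction $2/m$ of $\Omega$, close it with that value and restrict $\Omega$. Each closing increases $j$ by $1$ and decreases $\Delta$ by at least $1$.

2. Give standard answers throughout the phase. By Lemma 4.2, each is wrong for at most a fraction $2/m\le\alpha/4$ of $\Omega$.

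3. Keep those $\omega$ for which at most a fraction $\alpha/2$ of this phase's answers are wrong. By Markov's inequality, at least half of $\Omega$ remains. Thus $\Delta$ increases by at most $1$.

During step 2 of phase $i$ we have $j+\Delta\le i-1<I$. An open digit therefore exists, as the standard answer requires. After phase $I$ we have $j<I$ and $\Delta\le I-j$, so
$$\log_2|\Omega|\ge(I-j)(\log_2m-1)\ge1.$$

For every remaining $\omega$ and every $n$ in phase $i$, at most $\frac\alpha2(2^i-1)\le\alpha n$ of the first $n$ answers are wrong. After $2^I-1$ calls, two instances are thus still possible. Their proximal points are more than $r_L\ge2\eta$ apart. $\square$

**Proposition 4.5.** *Let $1\le q\le d$. Under $E(0,k)$, every algorithm making at most $(q+2)k+q$ calls has worst-case error at least $1/(2q)$.*

*Proof.* In the first block, put
$$f_0(y)=\max_i\langle\xi_i,y^1\rangle,\qquad f_j(y)=\max_{i\ne j}\langle\xi_i,y^1\rangle,$$
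and select subgradients by the least maximizing index. By (7), the proximal points are $0$ and $\xi_j/q$, padded with zeros.

Answer the first $(q+1)k+q$ calls according to $f_0$. Some $\xi_j$ is returned at most $k$ times, and all other answers are correct for $f_j$ as well. Answer the remaining calls according to $f_j$. Both functions are compatible with $E(0,k)$, and their proximal points are $1/q$ apart. $\square$

**Proof of Theorem 1.1.** (a) The upper bound is Theorem 2.3 i. For the lower bound, take $q=d$ and give standard answers. After each one, close the lowest open digit with a value that has not been denied. All answers are then correct, and after $n$ calls the worst-case error exceeds $r_{n+1}/2$.

(b) In Theorem 3.1 we have $2J\le8.8\,d\log(1/\eta)+O(d)$, and $-\log(1-\alpha)\le1.39\,\alpha$ for $\alpha\le1/2$. This gives the upper bound. Theorem 4.3 gives the lower bound with exponent $1/(2\nu)$.

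If $\alpha\ge8/(d+1)$, apply Theorem 4.4 with
$$L=\left\lfloor\frac{\log(1/(4d\eta))}{\log(20q^2)}\right\rfloor.$$
Here $s\ge\alpha d/16$ and $\log(20q^2)\le2\log(36/\alpha)$. Since $32/\log2<47$, the stated exponent follows.

(c) For $|t|\le1$, the function $|\langle e_1,y\rangle-t|$ has proximal point $te_1$, where $e_1$ is the first basis vector. At the first point called, the function with $t=0$ shares a subgradient with one of those with $t=\pm1$. Return this subgradient, then answer alternately according to the two functions. Both remain compatible with $E(1/2,0)$ forever.

(d) Proposition 4.5 with $q=d$ gives $N(0,k,\eta)\ge(d+2)k+d+1$. Theorem 2.3 ii gives
$$\limsup_{k\to\infty}\frac{N(0,k,\eta)}k\le\frac M{M-2}(d+2)$$
for every $M\ge3$. $\square$

## 5. Conclusion

For a strongly convex kernel and a known domain with nonempty interior, the conditions $O_1$ and $O_2$ can be replaced by a bound on the frequency of wrong answers. For deterministic algorithms, the resulting thresholds are sharp already on the model problem:

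(i) Linear convergence is possible below the frequency $1/(d+1)$, and cannot be guaranteed at that frequency (Proposition 2.4 and Theorem 4.3).

(ii) From $1/(d+1)$ up to, but excluding, $1/2$, the optimal cost is polynomial in $1/\eta$, provided the correct answers come from a fixed selection. For fixed $\alpha\in(0,1/2)$ and large $d$, the exponent is of order $d$.

(iii) Suppose the number of calls is fixed in advance and a given fraction of the answers may be wrong, in any positions. The optimal error decreases geometrically if the fraction is below $1/(d+2)$, and does not tend to zero if it is above (Theorem 2.3 ii and Proposition 4.5).

We have counted only orac1e calls; the internal computation of $B_1(h)$ is exponential in $d$. For $\alpha\ge8/(d+1)$, the two exponents in Theorem 1.1(b) still differ by a factor of order $\log(1/\alpha)$, and the gap is larger near $1/(d+1)$. We have not proved lower bounds for randomized algorithms that are allowed to fail with positive probability.
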